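# $K$ Newton–Krylov rounds of length $o(\sqrt n)$ miss positive and negative Hopfield model ground state energies by $\Omega(1/K^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CLuP$\pm$Hop algorithms of Stojnic [1] optimize the Gaussian *positive* and *negative* Hopfield ($\pm$Hop) models by gradient descent on a logarithmic barrier. We ask how much Newton or eigenvector steps can gain. A *round* fixes a diagonal matrix and performs $o(\sqrt n)$ multiplications by it and by the interaction matrix. Between rounds, any computation on the resulting vectors is allowed.

For every load $\alpha>0$, fixed $K$ and $n\to\infty$, we prove that every $K$-round method misses an explicit variational threshold, and hence the ground state energy, by at least $c/K^2$. We construct $K$-round methods that come within $C/K^2$ of the threshold, with an extra factor $\log^2(K+1)$ for $-$Hop when $\alpha<1$. It follows that polynomial iterations of dimension-free length need degree $\exp(\Omega(\epsilon^{-1/2}))$ to come within $\epsilon$ of the threshold. For $+$Hop, and for $-$Hop with $\alpha\ge1$, this exponent is sharp up to a factor $\log(1/\epsilon)$.

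**Index Terms: Hopfield models; CLuP algorithm; Iteration complexity; Parisi equation.**

## 1 Introduction

Let $G\in\mathbb R^{m\times n}$ have independent standard normal entries and put $W=G^TG/n$. The ground states of the $\pm$Hop models solve
$$\max_{\mathbf x\in\{-1,1\}^n}\ \pm\,\mathbf x^TW\mathbf x. \tag{1}$$
The *Controlled Loosening-up* (CLuP) algorithms of [1] relax (1) to the interior of the cube and descend a sequence of barrier objectives. For $m=n=8000$ they reach energies $1.7735$ and $0.3330$, against predicted limits $1.7784$ and $0.3281$. They use plain gradient steps.

The natural upgrade of a barrier method is Newton's method. In convex programming it makes the iteration count logarithmic in the accuracy. If the cube in (1) is replaced by a sphere, one eigenvector computation already gives any fixed accuracy. One could therefore hope that a few expensive steps would do the work of many cheap ones.

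We determine how far this goes when the linear algebra is done by Krylov methods of length $o(\sqrt n)$. A nearly optimal method has to track a martingale whose volatility keeps changing at random. While the diagonal part of the Hessian is frozen, a method can produce only conditionally linear functions of the new information. The mismatch costs order $1/K^2$ over $K$ rounds.

## 2 $\pm$Hop models and rounds — basics, prior work, and contributions

We let $m/n\to\alpha\in(0,\infty)$, write $\langle\mathbf u,\mathbf w\rangle=\mathbf u^T\mathbf w/n$, and denote the associated norm by $\|\cdot\|$. In the normalization of [1], the energy is
$$\xi(\mathbf x)=\langle\mathbf x,W\mathbf x\rangle^{1/2}.$$
It is maximized in $+$Hop and minimized in $-$Hop. The letters $c,C$ denote positive constants that depend only on $\alpha$.

**Definition 1.** Fix an integer $p\ge1$ and let $T=T_n$ satisfy $T^{p+1}=o(n)$. A *$K$-round method* keeps a list of vectors, initially empty. Each round has two parts.

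1. The method chooses at most $p$ diagonal matrices and adds at most $T$ input vectors to the list.
2. At most $T$ times, it multiplies a linear combination of listed vectors by $W$ or by one of these diagonal matrices, and lists the result.

After $K$ rounds it outputs $\mathbf x\in\{-1,1\}^n$. All choices, including the output, are arbitrary measurable functions of the current list and of private randomness.

The Hessian of a CLuP$\pm$Hop objective is a multiple of $W$, plus a diagonal matrix, plus a matrix of rank at most two built from $\mathbf x$ and $W\mathbf x$. A Newton, trust-region or eigenvector step computed with $o(\sqrt n)$ Krylov iterations is therefore one round with $p=1$. This budget solves positive definite systems of condition number $n^{0.99}$ to superpolynomial accuracy. The definition also allows any other separable barrier, adaptive retuning, line searches and a bounded number of parallel restarts.

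### 2.1 Prior work

***Theoretical aspects:*** The limits quoted in [1] come from fully lifted random duality theory. Stojnic later suggested that its higher-level $-$Hop values describe an algorithmic threshold rather than the ground state [2]. The Hopfield free energy is treated rigorously in [3, 4]. We use none of these results.

***Algorithmic aspects:*** Subag [5] introduced Hessian ascent for spherical spin glasses. Montanari [6] and El Alaoui, Montanari and Sellke [7] developed incremental message passing and its non-monotone Parisi dual. Jekel, Sandhu and Shi [8] adapted Hessian ascent to the Sherrington–Kirkpatrick model. For that model, Herman et al. [9] obtain accuracy $\epsilon$ with $O(n^2/\epsilon)$ work in large dimension.

Thresholds for Lipschitz algorithms were identified in [10] and, for perceptron-type models, by Huang, Sellke and Sun [11]; see also [12]. Those hardness results locate a threshold, whereas ours bounds the speed at which one can be approached. The known lower bounds for logarithmic barriers in [13] concern worst-case linear programs.

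***Borrowed tools:*** The control representation of the Parisi equation is from [14, 15], and our upper bound adapts the martingale construction of [6, 7]. Adaptive conditioning of Wishart matrices appears in [16], and Gaussian reductions of general iterations appear in [17]. Section 3.5 uses heavy-path decomposition [18] and the passage from Gaussian surface area to Hermite concentration [19].

### 2.2 Our contributions

The thresholds $\xi^\pm$ are defined in (9) below. The error of an output is
$$\mathcal E(\mathbf x)=\xi^+-\xi(\mathbf x)\quad(+\text{Hop}),\qquad \mathcal E(\mathbf x)=\xi(\mathbf x)-\xi^-\quad(-\text{Hop}).$$

**Theorem 1.** *Fix $\alpha>0$, either model, and $K\ge1$.*

*(i) Every $K$-round method has $\mathcal E\ge c/K^2$ with probability tending to one.*

*(ii) Some $K$-round method, with $p=1$ and $T$ independent of $n$, has $\mathcal E\le C/K^2$ with probability tending to one. For $-$Hop with $\alpha<1$, this bound is replaced by $C\log^2(K+1)/K^2$.*

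By (ii), the ground state energy is asymptotically at least as good as $\xi^\pm$. So (i) also bounds the distance to the ground state. We do not claim that $\xi^\pm$ equal the ground state energies.

**Definition 2.** A *polynomial iteration* starts from a fixed number of vectors independent of $G$ and performs a number of operations independent of $n$. The starting vectors have degree zero. The operations are:

- multiplication by $W$, which adds one to the degree;
- coordinatewise product $\odot$, which adds the degrees;
- linear combination, which takes the largest degree.

The scalar coefficients and the binary output are arbitrary measurable functions of the vectors obtained and of private randomness. The degree $d$ of the iteration is the largest degree that occurs.

**Theorem 2.** *Let $0<\epsilon<1/2$. For either model and every $\alpha>0$, a polynomial iteration that achieves $\mathcal E\le\epsilon$ with probability not tending to zero satisfies*
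$$\log(d+2)\ge c\,\epsilon^{-1/2}.$$
*For $+$Hop, and for $-$Hop with $\alpha\ge1$, some polynomial iteration with $\log (d+2)\le C\epsilon^{-1/2}\log(1/\epsilon)$ achieves $\mathcal E\le\epsilon$ with probability tending to one.*

We add three comments.

- At $\alpha=1$, the load simulated in [1], the optimal $K$-round error is $\Theta(K^{-2})$ for both models.
- The lower bounds assume no stability or smoothness, and $c$ does not depend on $p$ or $T$.
- For comparison, call a round a *gradient round* if it only multiplies its input vectors by $W$. A step of the original CLuP is of this kind. Our proofs also give the optimal error $\Theta(1/K)$ for $K$ gradient rounds. At $\alpha=1$, general rounds thus give exactly a quadratic saving.

## 3 Connecting $K$-round methods and a Parisi-type dual

We start with technical preliminaries. Let $\lambda,\gamma$ be bounded measurable functions on $[0,1]$ with $\inf\lambda>0$ and $\gamma\ge0$. Let $\Phi$ solve
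$$\partial_t\Phi+\tfrac12\lambda^2\Phi_{zz}+\tfrac12\gamma\Phi_z^2=0,\qquad \Phi(1,z)=|z|. \tag{2}$$
We use the following standard properties (see [7, 15]). The function $\Phi$ is continuous, and is even, convex and $1$-Lipschitz in $z$. It satisfies
$$0\le\Phi-|z|\le\sup\lambda+\tfrac12\textstyle\int\gamma.$$
Away from $t=1$, its $z$-derivatives are bounded and Lipschitz in $t$. For step coefficients these facts follow from the Cole–Hopf formula. Duhamel's formula makes the bounds uniform, so they extend to bounded coefficients.

For a Brownian motion $B$, let $dX=\gamma\Phi_z(t,X)\,dt+\lambda\,dB$ with $X_0=0$. Put
$$M_t=\Phi_z(t,X_t),\qquad V_t=\Phi_{zz}(t,X_t),$$
$$q=\mathbb EM^2,\qquad v=\mathbb EV,\qquad A=\lambda^2\,\mathbb E\Phi_{zzz}(t,X_t)^2.$$
By Girsanov's theorem $X_1$ has a density. Hence $M_t\to x^*:=\operatorname{sign}X_1$ and $q(1)=1$. Itô's formula gives
$$dM=\lambda V\,dB,\qquad dV=-\gamma V^2dt+\lambda\Phi_{zzz}\,dB, \tag{3}$$
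$$q'=\lambda^2\mathbb EV^2,\qquad v'=-\gamma\,\mathbb EV^2,\qquad (\mathbb EV^2)'=A-2\gamma\,\mathbb EV^3. \tag{4}$$

**Lemma 1.** *There is a positive, locally Lipschitz function $L$ on $[0,1)$ such that $\Phi_{zz}(t,\cdot)\le1/L(t)$ and*
$$\int_a^b\Big(|L'|+\frac{\lambda^2}{L}\Big)\le10\Big(L(a)+\int_a^b\gamma\Big),\qquad 0\le a<b\le1. \tag{5}$$

*Proof.* Write $\Phi_z=2\sin(\varphi/2)$ with $|\varphi|\le\pi/3$. Then $S=\varphi_z\ge\Phi_{zz}$, and (2) gives
$$-\partial_t\varphi=\tfrac12\lambda^2\big(\varphi_{zz}-\tfrac12\tan(\varphi/2)\varphi_z^2\big)+2\gamma\sin(\varphi/2)\varphi_z.$$
The function $S(t,\cdot)$ is integrable and Lipschitz, so it attains its maximum. Differentiating in $z$, at a maximizer we get
$$-\partial_tS\le-\lambda^2S^3/8+\gamma S^2.$$
Thus $L=1/\max_zS$ satisfies $L'\le\gamma-\lambda^2/(8L)$ almost everywhere. It follows that $|L'|\le2\gamma-L'$ and $\lambda^2/L\le8(\gamma-L')$. Integration gives (5). $\square$

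Let $\sigma_a(t)=\mathbb E\operatorname{Var}(V_t\mid\mathcal F_a)$. By (3), $\sigma_a'=A-2\gamma\,\mathbb E\operatorname{Cov}(V,V^2\mid\mathcal F_a)$. Since $0\le V\le1/L$,
$$A-4\gamma\sigma_a/L\le\sigma_a'\le A. \tag{6}$$

Now let $B$ be Brownian in an arbitrary filtration. Take a random variable $x\in[-1,1]$ and an adapted process $\mu$ bounded in $L^2$. Set $X^\mu_t=\int_0^t\lambda\,dB+\int_0^t\gamma\mu$. Itô's formula for $\Phi(t,X^\mu_t)$ yields
$$\Phi(0,0)-\mathbb E\Big[x\!\int\!\lambda\,dB\Big]=\int\gamma\,\mathbb E\big(x\mu-\tfrac12\mu^2\big)+\frac\rho2+\mathbb E\big(|X_1^\mu|-xX_1^\mu\big), \tag{7}$$
where
$$\rho=\int\gamma\,\mathbb E\big(\mu_t-\Phi_z(t,X^\mu_t)\big)^2dt.$$
Taking $\mu_t=\mathbb E[x|\mathcal F_t]$ shows that
$$\Phi(0,0)=\max_{|x|\le1}\Big\{\mathbb E\Big[x\!\int\!\lambda\,dB\Big]+\tfrac12\int\gamma\,\mathbb E\big(\mathbb E[x|\mathcal F_t]\big)^2dt\Big\}, \tag{8}$$
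with maximizer $x^*$.

Along any maximizing sequence $\rho\to0$, so $X^\mu_1\to X_1$ by Gronwall's inequality and (5). The last term of (7) then forces $x\to x^*$ in $L^2$. Consequently $\Phi(0,0)$, a supremum of linear functionals of $(\lambda,\gamma)$, is weakly lower semicontinuous and has first variation $\int(\lambda v\,\delta\lambda+\frac12q\,\delta\gamma)$.

For $+$Hop we take $\lambda=1$ and $\chi(t)=\chi_1+\int_t^1\gamma$ with $\chi_1>0$. For $-$Hop we require $\lambda\le\sqrt\alpha$. Define
$$\begin{aligned}\psi^+&=\Phi(0,0)+\frac{\chi_1}2+\frac\alpha2\int\frac{dt}{\chi},&\xi^+&=\inf_{\gamma,\chi_1}\psi^+,\\ \psi^-&=\int\big(2\sqrt\alpha\lambda-\lambda^2+t\gamma\big)dt-2\Phi(0,0),\qquad&\xi^-&=\big(\sup_{\gamma,\lambda}\psi^-\big)^{1/2}.\end{aligned} \tag{9}$$

As a numerical check, not used below, take $\alpha=1$. The choice $\gamma\equiv0.4246$, $\chi_1=0.81$ gives $\psi^+\approx1.783$. Taking $1/\lambda$ affine with $\lambda(0)=0.106$, $\lambda(1)=0.968$ and $\gamma=\lambda'$ gives $\psi^-\approx0.320^2$. These agree with the second-level values in [1].

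### 3.1 Optimal dual parameters

We optimize (9) under the extra constraints $\gamma\le\Gamma$ and, for $-$Hop, $\lambda\ge\lambda_0$. Here $\Gamma\ge1$ and $0<\lambda_0\le\sqrt\alpha$. Optimizers exist by weak compactness; note that $\chi_1=0$ would give $\psi^+=\infty$. Their values tend to $\xi^+$ and $(\xi^-)^2$ as $\Gamma\to\infty$ and $\lambda_0\to0$.

From now on the parameters are such optimizers. All constants are uniform in $\Gamma$ and $\lambda_0$.

Put $\theta(t)=\alpha\int_0^t\chi^{-2}$ for $+$Hop and $\theta(t)=t$ for $-$Hop. The first-order conditions give $\theta(1)=1$ and, almost everywhere,
$$\gamma=0\text{ on }\{q>\theta\},\qquad\gamma=\Gamma\text{ on }\{q<\theta\}.$$
For $-$Hop they also give
$$\lambda=\max\{\lambda_0,\ \sqrt\alpha/(1+v)\}. \tag{10}$$
In particular, $\lambda$ is continuous and nondecreasing. Call $t$ a *contact point* if $q(t)=\theta(t)$. Both $0$ and $1$ are contact points.

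**Lemma 2.**

*(a) We have $q\le\theta$. Between any two contact points, $\int\gamma q'=\int\gamma\theta'$. At contact points $t<1$ we have $\lambda^2v^2\le q'\le\theta'$, with $q'=\theta'$ if $t>0$.*

*(b) We have $c\le\theta'\le C$, $\int\gamma\le C$ and $(\theta'/\lambda^2)'\le C\gamma$. The non-contact set has measure at most $C/\Gamma$, and $q\ge\theta-C/\Gamma$.*

*(c) There is a constant $z_0\le C$ with $\Phi_z(t,z_0)\ge\frac12$ for all $t$. Also $L\le C\lambda$.*

*Proof.* (a) On a component of $\{q>\theta\}$ we have $\gamma=0$. There $\lambda$ and $\theta'$ are constant and $q$ is convex by (4). This is impossible, because $q-\theta$ vanishes at both ends.

On each component of $\{q<\theta\}$, $\gamma$ is constant and $q'-\theta'$ integrates to zero. The remaining claims hold because contact points maximize $q-\theta$.

(b) For $+$Hop, convexity of $\theta$ and $\theta(1)=1$ give $\chi_1\le\sqrt\alpha\le\chi(0)$. By (a) and (4),
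$$\frac\alpha{\chi_1}-\frac\alpha{\chi(0)}=\int\gamma\theta'=\int\gamma q'\le v(0)\le\frac{\sqrt\alpha}{\chi(0)}.$$
Thus $\chi(0)\le(1+\alpha^{-1/2})\chi_1$, so $c\le\chi\le C$. This gives the first three claims.

For $-$Hop, $\theta'=1$ and $\theta'/\lambda^2$ is nonincreasing. By (a) and (10),
$$\int\gamma=\int\lambda^2|v'|\le\lambda_0^2v(0)+\alpha\le\lambda_0+\alpha.$$
In both models, the last two claims follow because $\gamma=\Gamma$ off the contact set and $q$ is nondecreasing.

(c) Choose $z_0$ with $0\le\Phi-|z|\le z_0/2$ and use convexity. It follows that $\max_z\Phi_{zz}\ge1/(2z_0)$. Hence $L\le\min(2z_0,1/v)\le C\lambda$, where we use (10) for $-$Hop. $\square$

### 3.2 Gaussian representation of the products

Apply Gram–Schmidt to the vectors that a method multiplies by $W$. This produces adaptively chosen orthonormal directions $\mathbf u_1,\dots,\mathbf u_J$. Let $\Pi_j$ project onto the orthogonal complement of the first $j$ of them.

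**Lemma 3.** *Let $J=o(\sqrt n)$. There are standard normal vectors $\mathbf g_j$, each independent of the history up to the choice of $\mathbf u_j$, and scalars $\beta_j>0$ such that*
$$W\mathbf u_j=\sum_{i\le j}\langle\mathbf f_i,\mathbf u_j\rangle\mathbf f_i,\qquad \mathbf f_j=\beta_j\mathbf u_j+\Pi_j\mathbf g_j. \tag{11}$$
*The method can obtain $\mathbf g_j$ as a linear combination of listed vectors. Uniformly over unit vectors $\mathbf x$ in the span of the directions,*
$$\xi(\mathbf x)=|\sqrt\alpha\,\mathbf a+\mathbf b|_2+o_{\mathbb P}(1),\qquad\mathbf a_j=\langle\mathbf x,\mathbf u_j\rangle,\quad\mathbf b_j=\langle\mathbf x,\mathbf g_j\rangle. \tag{12}$$

*Proof.* Set $\mathbf f_1=G^TG\mathbf u_1/|G\mathbf u_1|_2$. By rotation invariance, $n\beta_1^2$ is chi-squared with $m$ degrees of freedom and $\Pi_1\mathbf f_1$ is standard normal on $\mathbf u_1^\perp$. Moreover, $G^TG-\mathbf f_1\mathbf f_1^T$ is an independent Wishart matrix on $\mathbf u_1^\perp$ with $m-1$ degrees of freedom.

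Repeat this step conditionally on the history. Complete $\Pi_j\mathbf f_j$ to $\mathbf g_j$ with private Gaussian components along $\mathbf u_1,\dots,\mathbf u_j$. This proves (11), which also determines $\mathbf f_j$ recursively from the products.

Finally, $\xi(\mathbf x)^2=\sum_j\langle\mathbf f_j,\mathbf x\rangle^2$. We have $\max_j|\beta_j-\sqrt\alpha|\to0$ in probability and $\mathbb E\sum_j\|\mathbf g_j-\Pi_j\mathbf g_j\|^2\le J^2/n$. This gives (12). $\square$

### 3.3 Achievability

The mean square of the part of $M_b-M_a$ that is not conditionally linear in $B$ is
$$h(a,b)=\int_a^b\lambda^2\sigma_a\le\int_a^b(q'-\lambda^2v^2). \tag{13}$$

**Lemma 4.** *Let $N\ge2$, $\Gamma=N^2$ and $\lambda_0=\min(\sqrt\alpha,N^{-2})$. Then $[0,1]$ splits into at most $CN$ intervals, each with $h\le C/N^2$. For $-$Hop with $\alpha<1$, the bound on their number is $CN\log N$.*

*Proof.* To *adjust* a partition, replace each non-contact cut point by the two ends of its non-contact component. This at most doubles the number of intervals. Each new interval is either such a component, for which $h\le C/\Gamma$, or a subinterval of an old interval with contact endpoints.

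Cut at $N^{-2}$ and $1-N^{-2}$. For $-$Hop, also cut where $\lambda$ first reaches each value $2^i\lambda_0$. Then adjust. The two end pieces have $h\le C/N^2$ by (13).

What remains are *blocks* inside $(0,1)$, with contact endpoints, on which $\bar\lambda\le\lambda\le2\bar\lambda$. There is at most one block for $+$Hop, with $\bar\lambda=1$. For $-$Hop there is at most one for each $\bar\lambda=2^i\lambda_0$, hence $O(\log N)$ in all. If $\alpha>1$ there are $O(1)$, because $\lambda(0)\ge\sqrt\alpha-\lambda(0)v(0)\ge\sqrt\alpha-1$.

On a block, Lemma 2 gives $v\le C/\bar\lambda$ and $\int\gamma\le C\int\lambda^2|v'|\le C\bar\lambda$. By (5), the integral of $\gamma+|L'|+\lambda^2/L$ over the block is at most $C\bar\lambda$. Divide the block into $k$ pieces with equal shares of this integral, and adjust again.

Let $[a,b]$ be a resulting piece that is not a non-contact component. Let $L_{\min}$ and $L_{\max}$ be the extremes of $L$ on it. By (6),
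$$h(a,b)\le\int_a^b\lambda^2\cdot\int_a^bA\le\frac{C\bar\lambda L_{\max}}k\Big(\sigma_0(b)-\sigma_0(a)+\frac4{L_{\min}}\int_a^b\gamma\sigma_0\Big). \tag{14}$$
At both endpoints $\sigma_0=\theta'/\lambda^2-v^2$. We also have $v\le1/L$, $(\theta'/\lambda^2)'\le C\gamma$, and
$$\int_a^b\gamma\sigma_0\le\int_a^b|v'|\le C\bar\lambda^{-2}\int_a^b\gamma\le\frac C{\bar\lambda k}.$$
So the bracket in (14) is at most $C/(\bar\lambda kL_{\min})$.

If $L_{\max}\le2L_{\min}$, this gives $h\le C/k^2$. Otherwise $L_{\max}\le2\int_a^b|L'|\le C\bar\lambda/k$. The bound on $\int_a^b\lambda^2/L$ then gives $b-a\le C/k^2$, and (13) again gives $h\le C/k^2$. Taking $k=N$ settles every case except $-$Hop with $\alpha=1$.

In that case (10) gives $\lambda v\ge1-\lambda$. Hence $h(a,b)\le2\int_a^b\lambda$ between contact points, and the block with $\bar\lambda=\lambda_0$ needs no subdivision. On the other blocks $\lambda v=1-\lambda$. There $\sigma_0=2/\lambda-1$ at contact points, so $\sigma_0(b)\le\sigma_0(a)$. Furthermore,
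$$\int_a^b\gamma\lambda^2\sigma_0=\int_a^b\gamma\big(1-(1-\lambda)^2\big)\le4\bar\lambda\int_a^b\gamma.$$
Both cases above therefore improve to $h\le C\bar\lambda/k^2$. Take $k=\lceil N\sqrt{\bar\lambda}\rceil$. These numbers sum to $O(N)$. $\square$

***Proof of Theorem 1(ii).*** Call the intervals of Lemma 4 *cells*. Refine them to a grid $0=t_0<\dots<t_J=1$ with steps $\Delta_j\le N^{-2}$ and $J\le CN^2$. Let $Z_j=(B_{t_j}-B_{t_{j-1}})/\sqrt{\Delta_j}$. The *seed* consists of the Brownian bridges on the grid intervals and further independent standard normals $\omega_1,\dots,\omega_J$. Then $x^*$ is a function of the seed and $Z$.

Let $\mathcal L_j\subset L^2$ consist of the variables
$$\kappa+\sum_i\eta_iZ_i.$$
The sum runs over the steps $i<j$ in the cell of step $j$. The coefficients depend only on the seed and on the $Z$'s of earlier cells. These spaces increase with $j$; let $P_j$ project onto $\mathcal L_j$.

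If the cell starts at $a$, then $\mathcal L_j$ contains
$$\widetilde M=M_a+\int_a^{t_{j-1}}\lambda\,\mathbb E[V_t|\mathcal F_a]\,dB_t.$$
Since $\mathbb Ex^*\widetilde M=\mathbb E\widetilde M^2=q(t_{j-1})-h(a,t_{j-1})$, Lemmas 2 and 4 give
$$\mathbb E(P_jx^*)^2\ge\theta(t_j)-\epsilon_N,\qquad\epsilon_N=C/N^2. \tag{15}$$

Choose $\mathbf a_j\ge0$ with $\sum_{i\le j}\mathbf a_i^2=(\theta(t_j)-\epsilon_N)_+$. We construct orthonormal $U_j\in\mathcal L_j$ with $\mathbb Ex^*U_j=\mathbf a_j$. The residual $P_jx^*-\sum_{i<j}\mathbf a_iU_i$ is orthogonal to the earlier $U_i$, and its norm is at least $\mathbf a_j$ by (15). The variable $\omega_j$ is orthogonal to this residual, to $x^*$ and to the earlier $U_i$. A suitable unit combination of the residual and $\omega_j$ serves as $U_j$.

The method gives each coordinate an independent seed. At step $j$ it evaluates $U_j$ coordinatewise, with $\mathbf g_i$ in place of $Z_i$. It orthonormalizes the result, multiplies by $W$ and recovers $\mathbf g_j$. At the end it evaluates $x^*$ coordinatewise.

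Each cell is one round, because its coefficients $\kappa,\eta_i$ are known when it starts. Approximating them by simple functions changes the limits below arbitrarily little. It also makes all diagonal matrices of a round polynomials in a single one, so $p=1$ suffices.

Apply (12) with the output supplying one last direction. By the law of large numbers,
$$\xi(\mathbf x)^2\to\sum_j(\sqrt\alpha\,\mathbf a_j+\mathbf b_j)^2+\alpha\Big(1-\sum_j\mathbf a_j^2\Big),\qquad\mathbf b_j=\Delta_j^{-1/2}\int_{t_{j-1}}^{t_j}\lambda v.$$

*The $+$Hop energy.* Pair with the unit vector $(\sqrt{\Delta_j})_j$ and use Jensen's inequality, (8) and $q\le\theta$. This gives
$$\lim\xi\ge\sqrt\alpha\int\sqrt{\theta'}+\Phi(0,0)-\tfrac12\int\gamma\theta-C\epsilon_N.$$
Since $\chi_1+\int\gamma\theta=\int\chi\theta'=\alpha\int\chi^{-1}=\sqrt\alpha\int\sqrt{\theta'}$, the right side equals $\psi^+-C\epsilon_N\ge\xi^+-C\epsilon_N$.

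*The $-$Hop energy.* Replace $U_j$ by $-U_j$. Also multiply the coordinates of $\mathbf g_j$ by independent biased signs, included in the seeds, before substituting them for $Z_j$. This lets us lower $\mathbf b_j$ to $\min(\mathbf b_j,\sqrt\alpha\,\mathbf a_j)$. Since $\mathbf a_j\le\sqrt{\Delta_j}$, Jensen's inequality gives
$$\lim\xi^2\le\int(\sqrt\alpha-\lambda v)_+^2+\alpha\epsilon_N.$$
By (8) and $q\le\theta$,
$$\psi^-\ge\int\big(2\lambda(\sqrt\alpha-\lambda v)-\lambda^2\big).$$
By (10), the two integrands agree where $\lambda>\lambda_0$. Elsewhere the first exceeds the second by at most $2\lambda_0^2+2\lambda_0\lambda v$. Since $\int\lambda v\le1$, we get $\lim\xi^2\le(\xi^-)^2+C/N^2$.

For $\eta<1$, a union bound gives
$$\mathbb P\big(\min_{\mathbf x}\xi(\mathbf x)^2\le\eta m/n\big)\le2^n(\eta e^{1-\eta})^{m/2},$$
which tends to zero for small $\eta$. Letting $N\to\infty$ above shows that $\xi^->0$. Hence $\lim\xi\le\xi^-+C/N^2$.

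Taking $N$ as large as $K$ rounds allow proves (ii). Bounded values of $K$ are covered by increasing $C$. $\square$

For gradient rounds, use $K$ equal steps, each forming its own cell, with $\Gamma=K$ and $\lambda_0=\min(\sqrt\alpha,1/K)$. Then (15) holds with $C/K$ in place of $\epsilon_N$, and the error is at most $C/K$.

### 3.4 The lower bound

Take $\Gamma$ large and $\lambda_0$ small. For $-$Hop we may then assume $\psi^-\ge(\xi^-)^2/2>0$. We first find an interval on which the volatility must fluctuate.

**Lemma 5.** *There is an interval $[s,s+2\delta]\subset(0,1)$, with $\delta\ge c$, on which $\lambda\ge c$ and $L\ge c$. On its second half $I=[s+\delta,s+2\delta]$ the following hold.*

*(a) Let $Y$ solve the equation of $X$ from time $s$, where $Y_s$ is $\mathcal F_s$-measurable and $\mathbb E|Y_s|\le\sup\lambda+\int\gamma$. The quantities defined with $Y$ in place of $X$ satisfy, for $a\le t$ in $I$,*
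$$A^Y(t)\ge c,\qquad\mathbb E(V_t^Y)^2\ge c,\qquad\sigma_a^Y(t)\ge c(t-a).$$

*(b) We have $\gamma\ge c$ almost everywhere on $I$.*

*Proof.* Taking $x=1$ in (8) gives $\psi^-\le2\sqrt\alpha\int\lambda$. Since $\lambda$ is bounded and nondecreasing, in both models $\lambda\ge c$ on a fixed interval of positive length inside $(0,1)$. On it, $\int(|L'|+1/L)\le C$ by (5).

Divide this interval into $k$ equal parts. On one part the integral is at most $C/k$. There $L$ somewhere exceeds a constant independent of $k$, and oscillates by at most $C/k$. A large constant $k$ gives the required interval.

(a) Fix $t\in I$. Condition on $Y_s$ and on the Gaussian bridge of $\int_s^\cdot\lambda\,dB$ over $[s,t]$. Then $Y_t$ is a function of $\zeta=\int_s^t\lambda\,dB$, whose variance lies in $[c,C]$. The drift is nondecreasing in space, with Lipschitz constant at most $\gamma/L$. Therefore
$$1\le\partial Y_t/\partial\zeta\le C,\qquad|Y_t-Y_s-\zeta|\le C.$$
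Since $|Y_s|\le C$ with probability at least $\frac12$, the density of $Y_t$ is at least $c$ on $[0,4z_0]$.

By Lemma 2(c), $\int_0^{z_0}\Phi_{zz}\ge\frac12$, while $\int_0^{4z_0}\Phi_{zz}\le1$. Thus $\Phi_{zz}$ oscillates by at least $1/(4z_0)$ on $[0,4z_0]$. Cauchy–Schwarz gives the first two bounds. The third follows from (6), which also holds for $Y$, and Gronwall's inequality.

(b) Off the contact set, $\gamma=\Gamma\ge1$. At almost every contact point, $(\mathbb EV^2)'=(\theta'/\lambda^2)'\le C\gamma$. So (4), and (a) with $Y=X$, give $c\le A\le C\gamma$. $\square$

***Proof of Theorem 1(i).*** Add a last round that multiplies the output $\mathbf x$ by $W$. Pad the rounds, using standard basis vectors as extra inputs, so that each creates exactly $T$ new directions. There are then $J=(K+1)T$ directions, and $|\mathbf a|_2=1$ in (12). Fix a large integer $R$.

***Structure of a round.*** Let $\mathcal H_j$ be the history just before $\mathbf g_j$ is drawn. By (11), a product with $W$ is a linear combination of the $\mathbf g_i$ and of vectors already listed.

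By induction, every vector listed by the end of the round containing $j$ is a combination of vectors $D\mathbf w$. Here $D$ is a monomial of degree at most $T$ in that round's diagonal matrices, and $\mathbf w$ is either some $\mathbf g_i$ or a vector listed in $\mathcal H_j$. Every such combination has the form
$$\mathbf w_0+\sum_{i\ge j}\mathbf w_i\odot\mathbf g_i, \tag{16}$$
where $(\mathbf w_0,(\mathbf w_i)_{i\ge j})$ lies in an $\mathcal H_j$-measurable space of dimension $O(T^{p+1})=o(n)$.

Consider any $2R+1$ vectors of the form (16). Compare the empirical law of their $n$ rows with their *resampled law*. The latter is obtained by freezing the $\mathbf w$'s, redrawing $(\mathbf g_i)_{i\ge j}$, and choosing a row uniformly. We claim that the two distribution functions differ by $o_{\mathbb P}(1)$, uniformly over $j$ and all such tuples.

Given $\mathcal H_j$, the entries in a row are linear functions of a feature vector of dimension $o(n)$, and these feature vectors are independent across rows. The relevant events are intersections of $2R+1$ half-spaces, a class of VC dimension at most some $d_n=o(n)$. The Vapnik–Chervonenkis inequality [20] bounds the probability of a uniform deviation exceeding $\eta$ by
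$$8(en/d_n)^{d_n}e^{-n\eta^2/32}.$$
Its symmetrization proof needs only independence of the rows. A union bound over $j$ proves the claim.

***The clock.*** For $+$Hop let $\nu$ be a unit vector parallel to $\sqrt\alpha\,\mathbf a+\mathbf b$. For $-$Hop let $\nu=-\mathbf a$. Set
$$r_j=\sum_{i\le j}\nu_i^2,\qquad\tau(t)=\sum_{j:\,r_{j-1}\le t}\mathbf a_j^2.$$
For $0\le l<R$, let $j_l$ be the largest $j$ with $r_{j-1}\le l/R$, and let $j_R=J+1$. Put
$$t_l=r_{j_l-1},\qquad\boldsymbol\mu_l=\sum_{j\le j_l}\mathbf a_j\mathbf u_j,\qquad\boldsymbol\zeta_l=\sum_{j_l\le j<j_{l+1}}\nu_j\mathbf g_j.$$
For $t\in[t_l,t_{l+1})$ we have
$$\langle\mathbf x,\boldsymbol\mu_l\rangle=\|\boldsymbol\mu_l\|^2=\tau(l/R)\ge\tau(t-1/R). \tag{17}$$

***Passing to the limit.*** There are events of probability tending to one on which (12) and the claim hold with deterministic $o(1)$ errors, and the Gram matrix of the $\mathbf g_j$ has norm at most $2$. It suffices to bound the error along an arbitrary sequence of outcomes in these events.

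Pass to a subsequence on which the $t_l$, the number $\int\gamma\tau$ and the energy converge, and the round containing each $j_l$ is constant. Assume also that the empirical law of $(\mathbf x,(\boldsymbol\mu_l),(\boldsymbol\zeta_l))$ converges weakly to the law of some $(x,(\mu_l),(\zeta_l))$. Write $H=\lim\int\gamma\tau$. Inner products with $\mathbf x$ converge by uniform integrability, and $\mathbb E\mu_l^2\le\mathbb Ex\mu_l\le1$ by Fatou's lemma.

Let $\pi_l=(\mu_0,\dots,\mu_l,\zeta_0,\dots,\zeta_{l-1})$. Take $l'\ge l$ such that $j_{l'}$ and $j_l$ lie in the same round, and apply the claim at $j=j_l$. Under the resampled law,
$$\zeta_k=\sqrt{t_{k+1}-t_k}\,Z_k\quad(k\ge l),\qquad\mu_{l'}=\kappa+\sum_{k\ge l}\eta_kZ_k+\eta'Z', \tag{18}$$
where $Z_k,Z'$ are independent standard normals, independent of $(\pi_l,\kappa,\eta,\eta')$. Tightness of $\mu_{l'}$ implies tightness of its conditional Gaussian mean and variance. So (18) passes to the limit along a further subsequence. The limiting coefficients are square integrable because $\mu_{l'}$ is.

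Join the increments $\zeta_l$ by independent Brownian bridges to form $B$. Set $\mu_t=\mu_l$ on $[t_l,t_{l+1})$. Let $\mathcal F_t$ be generated by $B$ up to time $t$ and by those $\mu_l$ with $t_l\le t$. By (18), $B$ is Brownian in this filtration.

The rounds split $[0,1)$ into at most $K+1$ intervals. For $a\le t$ in the same interval, (18) gives
$$\mathbb E[\mu_t\mid\mathcal F_a,B]=\kappa+\int_a^1\eta_u\,dB_u \tag{19}$$
for some $\mathcal F_a$-measurable coefficients $\kappa$ and $(\eta_u)$.

***The energy.*** From (7), (17) and $\gamma\le\Gamma$,
$$\mathbb E\Big[x\!\int\!\lambda\,dB\Big]\le\Phi(0,0)-\frac H2-\frac\rho2+\frac\Gamma{2R}. \tag{20}$$

For $+$Hop, $\xi=\sqrt\alpha\,\nu\cdot\mathbf a+\nu\cdot\mathbf b+o(1)$ and $\nu\cdot\mathbf b\to\mathbb ExB_1$. Since $1/\chi$ is nondecreasing,
$$2\sqrt\alpha\,\nu\cdot\mathbf a\le\sum_j\Big(\chi(r_{j-1})\mathbf a_j^2+\frac{\alpha\nu_j^2}{\chi(r_{j-1})}\Big)\le\chi_1+\int\gamma\tau+\alpha\int\frac1\chi.$$

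For $-$Hop, $\tau(t)\ge t$, so $H\ge\int t\gamma$. Let $\bar\lambda_l$ be the average of $\lambda$ over the limiting interval $[t_l,t_{l+1}]$, or zero if that interval is degenerate. Use $|\mathbf w|_2^2\ge2\mathbf y\cdot\mathbf w-|\mathbf y|_2^2$ with $\mathbf w=\sqrt\alpha\,\mathbf a+\mathbf b$ and $\mathbf y_j=\bar\lambda_l\mathbf a_j$ for $j_l\le j<j_{l+1}$. Jensen's inequality and the independence of $x$ from the bridges give
$$\lim\xi^2\ge\int(2\sqrt\alpha\lambda-\lambda^2)-2\,\mathbb E\Big[x\!\int\!\lambda\,dB\Big].$$

Combining these bounds with (20), we obtain for the two models
$$\lim\xi\le\psi^+-\frac\rho2+\frac\Gamma{2R},\qquad\qquad\lim\xi^2\ge\psi^-+\rho-\frac\Gamma R. \tag{21}$$

***The cost of a frozen diagonal.*** It remains to bound $\rho$ from below. Start the process $Y$ of Lemma 5 at $Y_s=X_s^\mu$. On $[s,s+2\delta]$, Gronwall's inequality gives $\mathbb E(X^\mu_t-Y_t)^2\le C\rho$. Since $\gamma\ge c$ and $\Phi_{zz}\le C$ on $I$,
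$$\int_I\mathbb E(\mu_t-M_t^Y)^2dt\le C\rho. \tag{22}$$

The rounds split $I$ into at most $K+1$ pieces $I_k$. For $t$ in a piece with left end $a$, put
$$Q_t=\int_a^t\lambda\big(V_u^Y-\mathbb E[V_u^Y|\mathcal F_a]\big)dB_u.$$
This variable is measurable with respect to $(\mathcal F_a,B)$. By (19) and Itô's isometry, $\mathbb E\mu_tQ_t=0$. By (3), $\mathbb EM_t^YQ_t=\mathbb EQ_t^2$. Cauchy–Schwarz and Lemma 5 now give
$$\mathbb E(\mu_t-M^Y_t)^2\ge\mathbb EQ_t^2=\int_a^t\lambda^2\sigma_a^Y\ge c(t-a)^2.$$
With (22) and convexity,
$$\rho\ge c\sum_k|I_k|^3\ge\frac{c\,\delta^3}{(K+1)^2}.$$

This bound is uniform in $\Gamma$, $\lambda_0$ and $R$. Choose $\Gamma$ and $\lambda_0$ so that $\psi^\pm$ is within a small multiple of $K^{-2}$ of its limit, and then choose $R$ large. Inequality (21) proves (i). $\square$

For gradient rounds, all directions lie in the span of the inputs, so $\eta=0$ in (19). We may then take $Q_t=M_t^Y-M_a^Y$. Since $\mathbb EQ_t^2\ge c(t-a)$, the error is at least $c/K$.

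### 3.5 Polynomial degree

***Proof of Theorem 2, lower bound.*** Every vector of the iteration is a linear combination of monomials from a fixed finite family, all of degree at most $d$. A monomial is a coordinatewise product of starting vectors and factors $W\mathbf y$, where each $\mathbf y$ is again a monomial.

We show by induction that any finite family of monomials of degree below $2^k$ can be computed in $k$ rounds. In such a monomial, at most one factor $W\mathbf y$ has degree $2^{k-1}$ or more. All other factors are known after $k-1$ rounds, and their product defines a diagonal matrix. Repeating this inside the exceptional factor writes the monomial as
$$D_0WD_1W\cdots WD_r\mathbf 1,$$
with every $D_i$ known after $k-1$ rounds. One more round, with $p$ and $T$ independent of $n$, computes all these vectors.

Thus $\lceil\log_2(d+2)\rceil$ rounds reproduce the iteration, and Theorem 1(i) applies.

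***Upper bound.*** We first approximate $x^*$ by a polynomial. For $u\le t<1$, the Malliavin derivative of $M_t$ satisfies
$$0\le D_uM_t=\lambda(u)V_t\,e^{\int_u^t\gamma V}\le CV_t\,e^{\int_0^t\gamma V}.$$
By (3), $V_te^{\int_0^t\gamma V}$ is a martingale. For the parameters of Lemma 4, its mean is $v(0)\le CN^2$.

Let $B^\phi=B\cos\phi+B'\sin\phi$, where $B'$ is an independent Brownian motion. The Maurey–Pisier rotation inequality [21] states that
$$\mathbb E|F(B)-F(B^\phi)|\le\phi\,\mathbb E\|DF\|_{L^2[0,1]}.$$
Apply it to $F=M_t$ and let $t\to1$. If $x_k^*$ denotes the $k$th Wiener chaos component of $x^*$, then
$$\sum_k(1-\cos^k\phi)\,\mathbb E(x_k^*)^2=\mathbb E|x^*(B)-x^*(B^\phi)|\le CN^2\phi.$$
Taking $\phi=N^{-4}$ shows that the components of order above $N^8$ have total mass at most $C/N^2$.

In Section 3.3, restrict each $\mathcal L_j$ to polynomials of degree at most $N^8$ in $Z$, with seed-dependent coefficients. This restriction and $P_j$ are both diagonal in the Hermite basis for $Z$. So (15) still holds with a larger constant, and the construction becomes a polynomial iteration with error at most $C/N^2$.

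Suppose the vectors $\mathbf g_i$ of earlier cells have degree at most $d'\ge1$. Each step of the next cell raises the degree by at most $N^8d'+1$. A cell has at most $CN^2$ steps, and there are at most $CN$ cells. Hence $\log(d+2)\le CN\log N$. Choose $N$ of order $\epsilon^{-1/2}$. $\square$

## 4 Conclusion

We studied how far stronger inner solvers can accelerate CLuP-type optimization of Gaussian $\pm$Hop models. For fixed $K$, as $n\to\infty$, any $K$ Newton–Krylov rounds of length $o(\sqrt n)$ leave an error of at least $c/K^2$, whatever the separable barrier and the schedule. Relative to the thresholds $\xi^\pm$, this order is attained for $+$Hop at every load and for $-$Hop at loads $\alpha\ge1$. The same obstruction forces degree $\exp(\Omega(\epsilon^{-1/2}))$ on polynomial iterations of dimension-free length.

Several questions remain open. Our matching method is built from the Parisi equation, and we do not know whether Newton's method on the logarithmic barrier attains the same rate. For $-$Hop with $\alpha<1$, a factor $\log^2K$ separates our bounds. The lower bound also does not cover longer rounds, or methods that read individual rows or entries of $G$.

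## References

[1] M. Stojnic. CLuP practically achieves $\sim1.77$ positive and $\sim0.33$ negative Hopfield model ground state free energy. arXiv:2507.22396.

[2] M. Stojnic. Parametric RDT approach to computational gap of symmetric binary perceptron. arXiv:2601.10628.

[3] F. Camilli, P. Contucci, and E. Mingione. The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618.

[4] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat. Free energy of the Hopfield model. arXiv:2611.03306.

[5] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

[6] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[7] A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.

[8] D. Jekel, J. S. Sandhu, and J. Shi. Potential Hessian ascent: the Sherrington–Kirkpatrick model. arXiv:2408.02360.

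[9] D. Herman, S. Chakrabarti, J. L. Kim, and G. Ozgul. A fully polynomial approximation algorithm for the Sherrington–Kirkpatrick model. arXiv:2611.05446.

[10] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.

[11] B. Huang, M. Sellke, and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

[12] A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.

[13] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.

[14] A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. *Comm. Math. Phys.*, 2015.

[15] A. Jagannath and I. Tobasco. A dynamic programming approach to the Parisi functional. *Proc. Amer. Math. Soc.*, 2016.

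[16] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[17] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[18] D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 1983.

[19] A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[20] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*, Chapters 12–13. Springer, 1996.

[21] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.
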